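# Tight Lasserre Gaps for the Cut Relaxation of Budgeted Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the cut relaxation of edge-connectivity survivable network design can be rounded under $k$ linear budgets. Factors $\alpha_1,\dots,\alpha_k$ can be guaranteed against this relaxation exactly when every $\alpha_i\ge2$ and $\sum_i1/\alpha_i\le1$. Iterative rounding then attains them in strongly polynomial time. Our main result is that all other fixed factors remain unattainable after $\Omega(m^{1/5})$ levels of the Lasserre hierarchy are applied to this relaxation, where $m$ is the number of edges. This holds even for Steiner trees in series-parallel multigraphs. For the plain relaxation we also find the exact trade-off below factor 2 when minimal solutions have at most $\nu$ edges. The lower bounds are integrality gaps, not hardness results.

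## 1 Introduction

Consider a loopless undirected multigraph $G=(V,E)$ with $m$ edges and integer requirements $r_{uv}$. In the *edge-connectivity survivable network design problem* (EC-SNDP), a set $F\subseteq E$ is *feasible* if it contains $r_{uv}$ edge-disjoint $u$-$v$ paths for all $u\ne v$. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and put $f(S)=\max\{r_{uv}:u\in S,\ v\notin S\}$. Given cost vectors $c_1,\dots,c_k\ge0$ and budgets $L_1,\dots,L_k\ge 0$, the *cut relaxation* (LP) is

$$x(\delta(S))\ge f(S)\quad\forall S\subseteq V,\qquad x\in[0,1]^E,\tag{1}$$

$$c_i\cdot x\le L_i\qquad i=1,\dots,k.\tag{2}$$

For $\alpha\in\mathbb R_{>0}^k$, an *$\alpha$-solution* is a feasible set $F$ with $c_i(F)\le\alpha_iL_i$ for all $i$. A budget $L_i=0$ can be removed by deleting the edges with $c_i(e)>0$, so the proofs assume $L_i>0$.

The bicriteria problem Constr EC-SNDP asks for a cheapest feasible set of length at most $L$. It corresponds to $k=2$, with $L_2=L$ and with $L_1$ the optimum cost of the relaxation.

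Jain [4] obtained the factor 2 for $k=1$. Together with the method of Marathe et al. [11], this gives the factors $(4,4)$ for Constr EC-SNDP. Krysta [8] improved them to $(3,3)$, in strongly polynomial time, by studying the extreme points of (1) with one added constraint. Laddha, Singh and Vempala [9] gave a $k$-approximation for minimizing the largest of $k$ costs, and a matching integrality gap for (LP). After scaling, this is the case of equal factors. We claim no novelty for that case of the plain relaxation, which for $k=2$ is the pair $(2,2)$.

Two natural routes to better guarantees remain. One is to trade one factor against another. The other is to strengthen (LP), whose standard gap example is just $k$ parallel edges. For connectivity augmentation, Taziki and Vakilian [15] obtain the factor $O(\log k)$ after discarding expensive edges. For knapsack, constantly many levels of the Lasserre hierarchy bring the gap arbitrarily close to 1 [5].

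We determine the limit of trading factors, both for (LP) and for polynomially many levels of its Lasserre hierarchy. In both cases it is the condition

$$\alpha_i\ge2\ \text{ for all } i,\qquad\text{and}\qquad\sum_{i=1}^k\frac1{\alpha_i}\le1.\tag{3}$$

If a fixed $\alpha$ violates (3), we construct Steiner tree instances that have no $\alpha$-solution and survive $\Omega(m^{1/5})$ Lasserre levels applied to (1)–(2) (Theorem 2). When $\sum_i1/\alpha_i>1$, this remains true if (1) is replaced by the exact convex hull of all feasible sets. Even that relaxation therefore cannot give $(2-\varepsilon,2-\varepsilon)$ for Constr EC-SNDP.

If $\alpha$ satisfies (3), then feasibility of the plain (LP) already yields an $\alpha$-solution (Theorem 4). This includes vectors such as $(5/2,5/2,5)$, which do not follow from [9] by grouping the costs.

Factors below 2 become possible when all inclusion-minimal feasible sets have at most $\nu$ edges. We find their exact range for the plain (LP) in Theorem 5. For two costs and $2\nu/(\nu+1)<\alpha_1\le2$, the best second factor is

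$$\alpha_2=\frac{2\alpha_1}{(\nu+1)\alpha_1-2\nu}.$$

Lasserre gaps in network design are known for spanners and directed Steiner network [1], and for the cut formulation of directed Steiner tree [16]. We know of no earlier tight ones for undirected EC-SNDP with budgets. Our construction builds on the knapsack lower bounds of Kurpisz, Leppänen and Mastrolilli [7] and of Kurpisz [6]. The additional difficulty is that covering constraints and budgets must be satisfied together.

## 2 A lower bound

For an integer $t\ge1$, consider the condition

$$\sum_{i=1}^k\frac1{\alpha_i}+(t-1)\max_i\frac1{\alpha_i}\le\frac{t+1}2.\tag{$C_t$}$$

If (3) fails, then so does $(C_t)$, either for $t=1$ or for all large $t$. A *Steiner tree instance* has $r_{uv}=1$ between terminals and $r_{uv}=0$ otherwise.

### 2.1 A first lower bound

We begin with the plain relaxation. The example combines the two classical ones, the cycle and the parallel edges.

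**Theorem 1.** *If $\alpha$ violates $(C_t)$, then there is a Steiner tree instance on $t+1$ vertices, all of them terminals, for which (LP) is feasible and no $\alpha$-solution exists.*

*Proof.* Put $p_i=1/\alpha_i$ and assume that $p_1$ is the largest of these numbers. Let

$$\sigma=tp_1+\sum_{i\ge2}p_i,\qquad\gamma=\frac{2\sigma}{t+1}.$$

Then $(C_t)$ fails exactly when $\gamma>1$.

Take vertices $v_0,\dots,v_t$, with indices modulo $t+1$. For each $j$, join $v_j$ to $v_{j+1}$ by a group of $k$ parallel edges, one of each colour $1,\dots,k$. An edge of colour 1 has $c_1(e)=1/t$. An edge of colour $i\ge2$ has $c_i(e)=1$. All other costs are zero.

Let $x_e=tp_1/(2\sigma)$ on colour 1, and $x_e=p_i/(2\sigma)$ on colour $i\ge2$. Each group has total value $1/2$, and every nontrivial cut contains at least two groups. Hence $x$ satisfies (1), and

$$c_i\cdot x=p_i/\gamma\qquad\text{for all } i.\tag{4}$$

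A feasible set $F$ contains an edge of some colour $i\ge2$, or else at least $t$ edges of colour 1. Therefore

$$\max_i c_i(F)\ge1.\tag{5}$$

With $L_i=p_i/\gamma$ we have $\alpha_iL_i=1/\gamma<1$, so there is no $\alpha$-solution. □

### 2.2 An improved lower bound

Write each constraint of (1)–(2) as $\varphi(x)\ge0$. An instance is *feasible at level $d$* of the Lasserre hierarchy if there is a linear functional $\tilde{\mathbb E}$ on the real functions on $\{0,1\}^E$ such that:

1. $\tilde{\mathbb E}[1]=1$, and $\tilde{\mathbb E}[q^2]\ge0$ for all polynomials $q$ of degree at most $d+1$;
2. $\tilde{\mathbb E}[\varphi q^2]\ge0$ for all constraints $\varphi$ and all polynomials $q$ of degree at most $d$.

All $k$ budgets are lifted, including the one that represents the objective.

**Theorem 2.** *Let $\alpha$ violate (3). For every integer $d\ge1$ there is a Steiner tree instance on a series-parallel multigraph with $O(d^5)$ edges that is feasible at level $d$ and has no $\alpha$-solution. The hidden constant and the number of terminals depend only on $\alpha$.*

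*If $\sum_i1/\alpha_i>1$, two terminals suffice. The instance then stays feasible at level $d$ when (1) is supplemented by all linear inequalities in $x$ that hold for every feasible edge set.*

*Proof.* Our functional is the expectation under a genuine probability distribution on $\{0,1\}^E$, which is not supported on solutions. Condition 1 and the bounds $0\le x_e\le1$ are then automatic.

Fix $0<\varepsilon\le1$ and put

$$K=\lceil2d^2(1+1/\varepsilon)\rceil,\qquad T=\lceil1/\varepsilon\rceil+4,\qquad M=KT.$$

Write $|Y|$ for the number of ones in a 0-1 vector $Y$. We first show that $M$ parallel edges can imitate one edge of fractional capacity $\mu$. The form of the distribution, an atom at zero together with equally spaced weights, follows [7]. The use of polynomial approximation follows [6].

**Lemma 1.** *For every $\mu\in[0,1]$ there is a random vector $Y\in\{0,1\}^M$ with $\mathbb E|Y|\le(1+\varepsilon)^3\mu$ such that $\mathbb E[(|Y|-\mu)\,q(Y)^2]\ge0$ for every polynomial $q$ of degree at most $d$.*

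*Proof.* We start with a standard estimate [3]. Let $h$ be a univariate polynomial of degree at most $d$, and let $H=\max_{[0,K]}|h|$. Markov's inequality for polynomials gives $|h'|\le2d^2H/K$ on $[0,K]$. Every point of $[0,K]$ is within distance 1 of $\{1,\dots,K\}$, so

$$H\le\max_{j=1,\dots,K}|h(j)|+\frac{2d^2}{K}H.$$

By the choice of $K$, it follows that $|h(0)|\le(1+\varepsilon)\max_{j=1,\dots,K}|h(j)|$.

Thus $(h(1),\dots,h(K))\mapsto h(0)$ is a well-defined linear functional of norm at most $1+\varepsilon$ on a subspace of $\ell_\infty^K$. By the Hahn–Banach theorem there are reals $a_1,\dots,a_K$ with $\sum_j|a_j|\le1+\varepsilon$ and $h(0)=\sum_ja_jh(j)$ for all such $h$. The Cauchy–Schwarz inequality gives

$$h(0)^2\le(1+\varepsilon)\sum_{j=1}^K|a_j|\,h(j)^2.\tag{6}$$

For $j=1,\dots,K$, with probability

$$\pi_j=\frac{(1+\varepsilon)\,\mu\,|a_j|}{jT-\mu}$$

let $Y$ be a uniformly random vector with $jT$ ones. With the remaining probability let $Y=0$. This is possible because $\sum_j\pi_j\le(1+\varepsilon)^2/(T-1)\le1$. Moreover,

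$$\mathbb E|Y|=\sum_j\pi_j\,jT\le(1+\varepsilon)^2\mu\,\frac T{T-1}\le(1+\varepsilon)^3\mu.$$

Now let $q$ have degree at most $d$. We may take it to be multilinear, and we symmetrize it as in [12]. The average of a multilinear monomial of degree $r$ over the vectors with $s$ ones is $\binom sr/\binom Mr$. Hence the average $\bar q(s)$ of $q$ over these vectors is a polynomial in $s$ of degree at most $d$, and $\bar q(0)=q(0)$.

Put $h(j)=\bar q(jT)$. The average of a square is at least the square of the average, so

$$\begin{aligned}\mathbb E[(|Y|-\mu)q^2]&\ge-\mu\,h(0)^2+\sum_j\pi_j(jT-\mu)\,h(j)^2\\&=\mu\Big((1+\varepsilon)\sum_j|a_j|\,h(j)^2-h(0)^2\Big).\end{aligned}$$

This is nonnegative by (6). □

The variable $|Y|$ has a heavy tail, and a multiplier $q^2$ may put most of its weight there. This could violate a budget. The next lemma bounds the total effect of one multiplier on many independent copies.

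**Lemma 2.** *Let $Y^b\in\{0,1\}^M$ be finitely many independent random vectors, and let $Z=\sum_bw_b|Y^b|$ with $0\le w_b\le W$. For every polynomial $q$ of degree at most $d$ in all the coordinates,*

$$\mathbb E[Zq^2]\le\big((1+\varepsilon)\,\mathbb EZ+(1+1/\varepsilon)\,dMW\big)\,\mathbb E[q^2].$$

*Proof.* Let $\mathbb E_b$ denote averaging over $Y^b$ alone. These operators are commuting orthogonal projections. They give the orthogonal decomposition [2]

$$q=\sum_Aq_A,\qquad q_A=\prod_{b\in A}(I-\mathbb E_b)\prod_{b\notin A}\mathbb E_b\;q.$$

If $|A|>d$, every monomial of $q$ avoids some $Y^b$ with $b\in A$, and $I-\mathbb E_b$ annihilates it. So $q_A=0$ in that case. Since $q-\mathbb E_bq=\sum_{A\ni b}q_A$, we get

$$\sum_b\mathbb E[(q-\mathbb E_bq)^2]=\sum_A|A|\,\mathbb E[q_A^2]\le d\,\mathbb E[q^2].\tag{7}$$

Pointwise we have $q^2\le(1+\varepsilon)(\mathbb E_bq)^2+(1+1/\varepsilon)(q-\mathbb E_bq)^2$. The function $\mathbb E_bq$ is independent of $Y^b$, and $\mathbb E[(\mathbb E_bq)^2]\le\mathbb E[q^2]$. Therefore

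$$\mathbb E[|Y^b|\,q^2]\le(1+\varepsilon)\,\mathbb E|Y^b|\;\mathbb E[q^2]+(1+1/\varepsilon)M\,\mathbb E[(q-\mathbb E_bq)^2].$$

Multiply by $w_b$, sum over $b$, and apply (7). □

We now build the instance. Choose $t$ for which $(C_t)$ fails, taking $t=1$ if $\sum_i1/\alpha_i>1$. Let $G$, $x$, $p_i$ and $\gamma$ be as in the proof of Theorem 1, and put

$$N=\left\lceil\frac{(1+1/\varepsilon)\,dM\gamma}{\varepsilon\,\min_ip_i}\right\rceil,\qquad L_i=(1+\varepsilon)^5\,\frac{p_i}\gamma.$$

Obtain $G'$ by replacing every edge $e$ of $G$ with a path of $N$ *bundles*, each consisting of $M$ parallel edges. Each of these edges has $i$-th cost $c_i(e)/N$. The terminals are the vertices of $G$. The multigraph $G'$ is series-parallel and has $(t+1)kNM$ edges.

For a bundle $b$ on the path of $e$, put $\mu_b=x_e$. Draw its edge variables $Y^b$ from Lemma 1 with $\mu=\mu_b$, independently for all bundles. Let $Y$ be the resulting vector, and let $q$ have degree at most $d$.

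Consider a cut of $G'$ that separates two terminals. It consists of whole bundles. It contains a bundle from the path of each edge in the corresponding cut of $G$, so its values $\mu_b$ sum to at least 1. Hence, pointwise,

$$Y(\delta(S))-1\ge\sum_{b\subseteq\delta(S)}(|Y^b|-\mu_b).$$

Fixing all bundles other than $b$ turns $q$ into a polynomial of degree at most $d$ in $Y^b$. By independence and Lemma 1, $\mathbb E[(|Y^b|-\mu_b)q^2]\ge0$. Thus condition 2 holds for this cut. The other cuts have requirement zero and hold pointwise.

Next consider the $i$-th budget, and let $Z$ be the $i$-th cost of $Y$. By Lemma 1 and (4), $\mathbb EZ\le(1+\varepsilon)^3p_i/\gamma$. Lemma 2 with $W=1/N$ gives

$$\mathbb E[Zq^2]\le\big((1+\varepsilon)^4+\varepsilon\big)\frac{p_i}\gamma\,\mathbb E[q^2]\le L_i\,\mathbb E[q^2].$$

So the instance is feasible at level $d$.

Let $F$ be a feasible set in $G'$. The edges of $G$ for which $F$ meets all $N$ bundles form a connected spanning subgraph of $G$. By (5), $c_i(F)\ge1$ for some $i$. Choose $\varepsilon$ with $(1+\varepsilon)^5<\gamma$. Then $\alpha_iL_i<1$ for all $i$, and no $\alpha$-solution exists. For fixed $\alpha$ we have $M=O(d^2)$ and $N=O(d^3)$, which gives $O(d^5)$ edges.

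Finally, let $t=1$. By the max-flow min-cut theorem and flow decomposition, every point satisfying (1) dominates a convex combination of paths between the two terminals. Supersets of feasible sets are feasible, so (1) describes the convex hull of the feasible sets. By Farkas' lemma, every valid inequality is a nonnegative combination of the constraints (1) and of $1\ge0$. Condition 2 is preserved under such combinations. This proves Theorem 2. □

Every edge of this instance uses only an $O(d^{-3})$ fraction of each budget. Discarding edges that are expensive relative to the budgets therefore does not help.

The number of budgets may also grow. Running the construction with $t=1$ and all $p_i=1$ gives $\gamma=k$ and $N=O(kd^3)$, and we obtain the following.

**Corollary 1.** *Fix $\varepsilon>0$. For all $k,d\ge1$ there is a two-terminal instance with $O(k^2d^5)$ edges and $k$ equal budgets $L$ that is feasible at level $d$, although every feasible set $F$ has $\max_ic_i(F)\ge(1-\varepsilon)kL$.*

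With $k=d$, this is a gap of $\Omega(m^{1/7})$ after $\Omega(m^{1/7})$ levels.

## 3 A polyhedral theorem

We now show that the lower bounds are tight. From here on, $f:2^V\to\mathbb Z$ is any *weakly supermodular* function. That is, $f(V)=0$ and, for all $A,B\subseteq V$,

$$f(A)+f(B)\le\max\{f(A\setminus B)+f(B\setminus A),\ f(A\cap B)+f(A\cup B)\}.$$

Let $P=P(E,f)$ be the polytope (1), and call $F$ feasible if its incidence vector lies in $P$. A set $S$ is *tight* for $x$ if $x(\delta(S))=f(S)$. Its *cut vector* is the incidence vector of $\delta(S)$. A family is *laminar* if any two members are nested or disjoint. We use two facts from Jain [4].

- The function $f$ of EC-SNDP is weakly supermodular. If $f$ is weakly supermodular, then so is $f_F(S)=f(S)-|F\cap\delta(S)|$ for every $F\subseteq E$ (Theorem 2.5 there).
- If $x\in P$ has all entries in $(0,1)$, then the cut vectors of a maximal laminar family of tight sets span the cut vectors of all tight sets (Lemma 4.2 there).

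Put $C=\sum_ic_i$. Call $x\in P$ *safe* if $C\cdot x\le1$ and $c_i\cdot x\le1/2$ for all $i$. Consider the following programs, each of which has at most one budget:

$$(\mathrm{LP}_0):\quad\min\{C\cdot x:\ x\in P\},$$

$$(\mathrm{LP}_i):\quad\min\{(C-c_i)\cdot x:\ x\in P,\ c_i\cdot x\le1/2\},\qquad i=1,\dots,k.$$

**Theorem 3.** *Suppose that $f$ takes a positive value and that a safe point exists. For each feasible $(\mathrm{LP}_i)$, $0\le i\le k$, let $x^i$ be any optimal extreme point. Then some $x^i$ is safe, and every $x^i$ has an entry of at least $1/2$.*

*Proof.* Let $x$ be safe. Then $C\cdot x^0\le1$. If $x^0$ is not safe, then $c_i\cdot x^0>1/2$ for some $i$. The segment from $x$ to $x^0$ then contains a point $y$ with $c_i\cdot y=1/2$ and $C\cdot y\le1$. This point is feasible for $(\mathrm{LP}_i)$, so

$$c_i\cdot x^i\le1/2,\qquad(C-c_i)\cdot x^i\le(C-c_i)\cdot y\le1/2.$$

The costs are nonnegative, so $x^i$ is safe.

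The second assertion follows from the next lemma, which has $1/2$ in place of the $1/3$ of [8]. It is the polyhedral fact behind the pair $(2,2)$; compare [9]. For completeness we prove it, using the counting method of Nagarajan, Ravi and Singh [13].

**Lemma 3.** *Suppose that $f$ takes a positive value. Let $x$ be an extreme point of the polytope obtained from $P$ by adding at most one linear inequality or equation. Then $x_e\ge1/2$ for some $e$.*

*Proof.* Suppose that all $x_e<1/2$. Delete the edges with $x_e=0$, and let $m$ be the number of remaining edges. Some cut has value at least 1, so $m\ge3$.

The cut vectors of the tight sets have rank at least $m-1$. Hence there is a laminar family $\mathcal B$ of tight sets with linearly independent cut vectors and $|\mathcal B|\ge m-1$. Each $S\in\mathcal B$ has $f(S)\ge1$ and $|\delta(S)|\ge2f(S)+1$.

For $S\in\mathcal B$, let $E(S)$ be the set of edges inside $S$, and define the integer

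$$\psi(S)=|E(S)|+x(\delta(S)).$$

Let $S_1,\dots,S_r$ be the maximal members of $\mathcal B$ properly contained in $S$, where possibly $r=0$. Each edge contributes one of $0$, $1$, $x_e$, $1-x_e$, $1-2x_e$ to $\psi(S)-\sum_j\psi(S_j)$. All these values are nonnegative.

By linear independence, the cut vector of $S$ differs on some edge from the sum of those of the $S_j$. Such an edge contributes $x_e$, $1-x_e$ or $1-2x_e$, which is positive. Therefore $\psi(S)-\sum_j\psi(S_j)\ge1$.

Let $R_1,\dots,R_s$ be the maximal members of $\mathcal B$. Summing over $\mathcal B$ gives

$$|\mathcal B|\le\sum_j\big(|E(R_j)|+f(R_j)\big).$$

Let $u$ be the number of edge ends outside all the $R_j$. Counting edge ends gives $2m=u+\sum_j(2|E(R_j)|+|\delta(R_j)|)$, and so

$$2(m-|\mathcal B|)\ge u+\sum_j\big(|\delta(R_j)|-2f(R_j)\big)\ge u+s.$$

If $s=1$, then $u\ge|\delta(R_1)|\ge3$. If $s=2$, then $u\ge1$, since otherwise $\delta(R_1)=\delta(R_2)$. So $u+s\ge3$ in every case, which contradicts $|\mathcal B|\ge m-1$. This proves Lemma 3 and Theorem 3. □

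## 4 The algorithm

Let $\alpha$ satisfy (3), and divide each $c_i$ by $\alpha_iL_i$. Every solution of (LP) is now safe. Our task is to find a feasible set $F$ with $c_i(F)\le1$ for all $i$.

The algorithm in Figure 1 buys one edge at a time. After each purchase it rescales the costs, so that the remaining allowance in each of them is again 1.

> **Algorithm Round**$(E,f,c_1,\dots,c_k)$:
>
> 1. If $f(S)\le0$ for all $S$, return $\emptyset$.
> 2. Compute an optimal extreme point of each feasible $(\mathrm{LP}_i)$, $0\le i\le k$. Let $x$ be a safe one.
> 3. Choose $e$ with $x_e\ge1/2$, and put $E':=E\setminus\{e\}$.
> 4. For each $i$: if $c_i(e)<1$, put $c_i':=c_i/(1-c_i(e))$. Otherwise delete from $E'$ all edges of positive $i$-th cost, and put $c_i':=0$.
> 5. Return $\{e\}\cup{}$**Round**$(E',f_{\{e\}},c_1',\dots,c_k')$.

**Fig. 1.** Iterative rounding with $k$ budgets.

## 5 The analysis

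**Theorem 4.** *Let $\alpha$ satisfy (3), and let $f$ be weakly supermodular. If (LP) is feasible, then an $\alpha$-solution exists. For EC-SNDP with rational data and rational $\alpha$, it can be found in strongly polynomial time, even when $k$ is part of the input.*

*Proof.* We show by induction on $|E|$ that, if a safe point exists, Round returns a feasible set whose costs are all at most 1. This is clear if it stops in step 1. Otherwise, steps 2 and 3 succeed by Theorem 3.

Fix $i$ and put $p=c_i\cdot x\le1/2$. Since $x_e\ge1/2$, we have $c_i(e)\le1$. If $c_i(e)=1$, then $x$ vanishes on all other edges of positive $i$-th cost. Thus step 4 deletes only edges of value zero, and the restriction $x'$ of $x$ to $E'$ lies in $P(E',f_{\{e\}})$.

If $c_i(e)=1$, then $c_i'\cdot x'=0$. If $c_i(e)<1$, then $x_e\ge p$ gives

$$c_i'\cdot x'=\frac{p-c_i(e)\,x_e}{1-c_i(e)}\le p.$$

So $x'$ is safe for the recursive call. By induction, that call returns a set $F'$ that is feasible for $f_{\{e\}}$ and has $c_i'(F')\le1$. In both cases $c_i(F')\le1-c_i(e)$, which completes the induction.

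There are at most $m$ purchases, and each requires $k+1$ programs. Each program is a residual EC-SNDP relaxation with at most one budget. Such a program can be solved, with an optimal extreme point as output, in strongly polynomial time. This is shown in [8, Section 4] using [4] and [14]. After a set $F$ has been bought, the current $i$-th cost vector is zero or equals $c_i/(\alpha_iL_i-c_i(F))$ in the original data. Hence all numbers have polynomial size. □

Theorems 2 and 4 show that (3) is exact. We finally show that each individual cycle of Theorem 1 is also extremal.

**Theorem 5.** *Let $\nu\ge1$ be an integer. Consider the instances with weakly supermodular $f$ in which (LP) is feasible and every inclusion-minimal feasible set has at most $\nu$ edges. All of them have an $\alpha$-solution if and only if $\alpha$ satisfies $(C_1)$ and $(C_\nu)$.*

*Proof.* Necessity follows from Theorem 1, whose minimal feasible sets have $t$ edges.

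For sufficiency, we save the cost of a heaviest edge, as in the classical bound for Steiner trees. To do so within iterative rounding, we keep one large edge in reserve. The next lemma allows us to make progress without buying it.

**Lemma 4.** *Suppose that $f$ takes a positive value, and let $g\in E$. If $x$ is an extreme point of $P\cap\{x_g\ge1/2\}$ with $x_g<1$, then $x_e\ge1/2$ for some $e\ne g$.*

*Proof.* Suppose first that $x$ is an extreme point of $P$. Replace $g$ by two parallel copies, each of value $x_g/2<1/2$, and add the equation that their values agree. The bound $x_g\le1$ was not tight, so the new point is extreme in the new polytope. Lemma 3 gives the required edge.

Otherwise $x_g=1/2$, and $x$ lies in the relative interior of a one-dimensional face of $P$ on which the coordinate $g$ is not constant. Each point $y$ of this face is an extreme point of $\{z\in P:z_g=y_g\}$. When $y_g<1/2$, Lemma 3 gives $\max_{e\ne g}y_e\ge1/2$. Now let $y$ tend to $x$. □

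Assume $(C_1)$ and $(C_\nu)$, and let $\alpha_1$ be the smallest factor. If $\alpha_1\ge2$, Theorem 4 applies. So assume $\alpha_1<2$, scale the costs as in Section 4, and put

$$c=c_1,\qquad l=\sum_{i\ge2}c_i,\qquad w=c+l/\nu,\qquad D=1+1/\nu.$$

It suffices to find a feasible set whose $c$-cost and $l$-cost are both at most 1.

A *state* is a pair $(F,x)$ with $x\in P(E\setminus F,f_F)$. For a cost vector $a$, write $\hat a=a(F)+2\,a\cdot x$. We start with $F=\emptyset$ and a solution $x$ of (LP). Condition $(C_\nu)$ gives $\hat w\le D$. Condition $(C_1)$ and $\alpha_1<2$ give $\hat l<1$.

We use two operations. A *move* replaces $x$ by a point of the same polytope with no larger $w$-cost. A *purchase* adds to $F$ an edge $e$ with $x_e\ge1/2$ and restricts $x$ to the other edges. Neither operation increases $\hat w$, and a purchase does not increase $\hat l$.

Suppose that a move would lead to $\hat l\ge1$. We stop at the point of the segment where $\hat l=1$. There $\hat c=\hat w-1/\nu\le1$, so

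$$c\cdot x\le\frac{1-c(F)}2,\qquad l\cdot x=\frac{1-l(F)}2.$$

Theorem 4 with factors $(2,2)$ then completes $F$ to the required set. We may therefore assume that $\hat l<1$ throughout.

Let $\tau=\max_{e\in F}w(e)$, with $\tau=0$ if $F$ is empty. We maintain one of the following properties.

- **(A)** $\hat w+\tau\le D$.
- **(B)** $\hat w\le D$, and there is a *reserve* edge $g\notin F$ with $x_g\ge1/2$ and $w(g)\ge\tau$.

Initially (A) holds. While $F$ is not feasible, we perform the step that belongs to the current property.

Under (A), move to an extreme point that minimizes $w$. Lemma 3 gives an edge $e$ with $x_e\ge1/2$. If $w(e)\le\tau$, buy $e$, which preserves (A). Otherwise make $e$ the reserve and continue under (B).

Under (B), move to an extreme point that minimizes $w$ subject to $x_g\ge1/2$. If $x_g=1$, buy $g$. This decreases $\hat w$ by $w(g)$, which is the new value of $\tau$, so we continue under (A). If $x_g<1$, Lemma 4 gives $e\ne g$ with $x_e\ge1/2$. Buy whichever of $e$ and $g$ has smaller $w$-cost, and keep the other as the reserve. This preserves (B).

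Of any two consecutive steps, at least one buys an edge. So the process ends with a feasible set $F$, and $l(F)\le\hat l<1$. Both (A) and (B) imply $w(F)+\tau\le D$. For (B), this follows from $2w(g)x_g\ge\tau$.

Let $F'\subseteq F$ be a minimal feasible set. It has at most $\nu$ edges, so $w(F')\le\nu\tau$. Hence

$$(1+1/\nu)\,w(F')\le w(F')+\tau\le1+1/\nu.$$

Thus $c(F')\le w(F')\le1$ and $l(F')\le1$. This proves Theorem 5. □

For $k=2$ and $\alpha_1\le2\le\alpha_2$, condition $(C_\nu)$ reads $\nu/\alpha_1+1/\alpha_2\le(\nu+1)/2$, and it implies $(C_1)$. This is the curve stated in the introduction. With $\nu=n-1$, Theorems 1 and 5 also give the exact factors against (LP) for Steiner trees and Steiner forests on at most $n$ vertices.

## 6 Conclusions and further questions

Condition (3) describes exactly the guarantees that are possible against the cut relaxation with budgets, and $\Omega(m^{1/5})$ Lasserre levels add none. For Constr EC-SNDP, the pair $(2,2)$ is the only best guarantee. No constant loss in one criterion buys a constant below 2 in the other.

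Our lower bounds concern the edge variables and constraints that hold for all feasible sets. They do not cover lifted flow variables or flow conservation. Such formulations do better for paths with many costs [10], and for fixed $k$ our two-terminal instances can be handled by dynamic programming. We do not prove that $(2-\varepsilon,2-\varepsilon)$-approximation is NP-hard. Any algorithm with that guarantee would, however, improve Jain's factor 2, as one sees by setting all lengths to zero.

Two more questions remain. The first is the true number of Lasserre levels needed to leave the region (3), since we have no reason to think that the exponent $1/5$ is optimal. The second is whether, for EC-SNDP with arbitrary requirements, Theorem 5 remains true when $\nu+1$ is replaced by the number of terminals.
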